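\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\title{\bf Converging approximations of attractors of dissipative partial differential equations via semidefinite programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schlosser showed that the global attractor of an ordinary differential equation can be enclosed, with vanishing error in volume, by means of almost Lyapunov functions found by convex optimization. We extend this theorem to dissipative equations in Hilbert space, assuming neither stability of the attractor nor uniqueness of solutions, and we obtain convergence in the Hausdorff distance. The approximations come from finite dimensional semidefinite programs and are certified for the full equation. For the three dimensional Navier--Stokes equations they are positively invariant for all Leray--Hopf solutions and converge, in the weak metric, to the weak global attractor. A degree polynomial in the number of modes suffices. For two dimensional periodic flows with analytic force we bound the error. If the attractor attracts exponentially, accuracy $\epsilon$ is reached with $O(\log^2(1/\epsilon))$ modes and a program of size $\exp(O(\log^3(1/\epsilon)))$.
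\end{abstract}

\section{Introduction}

A function $J$ that satisfies $\dot J\le 1-J$ along trajectories confines the global attractor (GA) to the positively invariant set $\{J\le1\}$. For polynomial ordinary differential equations (ODEs), such almost Lyapunov functions can be found by sum-of-squares (SOS) programming \cite{Gol,JP}. Schlosser \cite{S} joined them with the linear program (LP) of \cite{SK} and proved that the resulting semidefinite programs (SDPs) recover the GA up to an arbitrarily small volume. Attractors of partial differential equations (PDEs) are named in \cite{S} as a direction for further work.

For PDEs, Goulart and Chernyshenko \cite{GC} obtain valid SOS certificates by keeping finitely many modes together with the energy of all the others. Their technique has been used to verify stability of steady flows \cite{FGC,DCG} and to bound time averages \cite{GF}. Rosa and Temam \cite{RT} prove minimax formulas for averages of Navier--Stokes flows, and measure-valued relaxations of parabolic equations are analysed in \cite{Leb}. Convergence rates for moment-SOS hierarchies in a fixed finite dimension are derived in \cite{STL}. To our knowledge, none of these works provides SDPs whose solutions converge to the attractor of a PDE.

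In this paper we construct such SDPs. Theorem \ref{thm:LP} extends the main theorem of \cite{S} to systems in Hilbert space with an energy inequality, and it removes the assumption on the basin of attraction made there. Theorem \ref{thm:SDP} gives finite dimensional programs, convergence in the Hausdorff distance, and a degree bound. It does not require well-posedness, so it applies to the three dimensional Navier--Stokes equations with any viscosity. Theorem \ref{thm:rate} gives an error bound for two dimensional flows, which leads to quasi-polynomial size under exponential attraction.

\section{Notations}

The norm of $H=\ell^2$ and the Euclidean norm are both written $|\cdot|$. The projection onto the first $m$ coordinates is $P_m$, and $P_mH$ is identified with $\R^m$. Vectors in $\R^{m+1}$ are indexed by $0,\dots,m$. On bounded subsets of $H$, weak convergence is coordinatewise convergence, and it is induced by the metric $\sum_i2^{-i}|u_i-u_i'|$. For $K\supset A$, the Hausdorff distance is $\dist(K,A)=\sup_{u\in K}\inf_{u'\in A}|u-u'|$, and $\dist_w$ is its analogue for the weak metric. We set $\sup\emptyset=0$ and $\inf\emptyset=\infty$. The polynomials of degree at most $k$ form the space $\R[x]_k$, and $\lambda$ is the Lebesgue measure. A sign $\sigma\in\{+,-\}$ also stands for $\pm1$. The constant $C$ may change from line to line.

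\section{Setting and preliminary definitions}

We study systems of the form
\begin{equation}\label{eq:sys}
\dot u_i=f_i(u)\quad(i\ge1),\qquad \frac{d}{dt}|u|^2\le f_0(u)-D(u),\qquad D(u):=\sum_{i\ge1}\alpha_iu_i^2,
\end{equation}
on a non-empty constraint set $X=\{u\in H:|u|\le R,\ P_nu\in X_0\}$, where $R>0$ and $X_0\subset\R^n$ is closed. If $X_0=\R^n$ we say that $X$ is a ball.

\begin{assumption}\label{as:1}
We have $0<\alpha_1\le\alpha_2\le\dots\to\infty$. Each $f_i:X\to\R$, $i\ge0$, is Lipschitz continuous for the norm, with a constant that may depend on $i$.
\end{assumption}

This assumption holds throughout. The norm of a weak solution may be discontinuous in time, so we carry the energy as a separate variable. The set
\[
\hat X:=\{(E,u):u\in X,\ |u|^2\le E\le R^2\}
\]
is compact for coordinatewise convergence.

\begin{definition}\label{def:sol}
\begin{enumerate}
\item A solution on an interval $I$ is a map $(E,u):I\to\hat X$ such that $u$ is weakly continuous, $E=|u|^2$ almost everywhere, and for all $s\le t$ in $I$ and $i\ge1$
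\begin{equation}\label{eq:sol}
u_i(t)-u_i(s)=\int_s^tf_i(u)\,dr,\qquad E(t)-E(s)\le\int_s^t\big(f_0(u)-D(u)\big)\,dr .
\end{equation}
\item The sets $\hat M_+$ and $\hat M_-$ consist of the values at time $0$ of solutions on $[0,\infty)$ and on $(-\infty,0]$, respectively.
\item We put $\hat\A:=\hat M_+\cap\hat M_-$. The GA is $\A:=\{u:(E,u)\in\hat\A\text{ for some }E\}$.
\item A set $S\subset X$ is positively invariant in $X$ if every solution on an interval $[0,t]$ with $u(0)\in S$ and $E(0)=|u(0)|^2$ has $u(t)\in S$.
\end{enumerate}
\end{definition}

Solutions can be concatenated, so $\A$ is the union of all complete trajectories in $X$. This is the usual characterization of the GA, both for ODEs \cite{SK} and for the Navier--Stokes equations \cite{FMRT,CF}.

\begin{remark}\label{rem:LH}
Item 1 is the Leray--Hopf notion of solution. In that notion, the inequality in \eqref{eq:sol} is required for $|u|^2$ in place of $E$, for all $t$ and all $s\le t$ in a set $I_0$ of full measure that contains the initial time, if there is one. Given such a $u$, we obtain a solution by setting $E(t):=\lim_{I_0\ni s\uparrow t}|u(s)|^2$, and $E:=|u|^2$ at the initial time. The limit exists because $|u|^2-\int(f_0-D)$ is non-increasing on $I_0$. Conversely, \eqref{eq:sol} gives the Leray--Hopf inequality from every $s$ with $E(s)=|u(s)|^2$.
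\end{remark}

\section{Optimization problems for attractors in finite dimension}

Consider an ODE $\dot x=\mathbf f(x)$ on a compact set $X_0\subset\R^n$, and fix $\beta>0$. The LP of \cite{S} is
\begin{equation}\label{eq:oldLP}
\begin{array}{ll}
\inf&\int_{X_0}w\,dx+\varepsilon\lambda(X_0)\\[1mm]
\text{s.t.}&w\in\C(X_0),\quad J,v\in\C^1(\R^n),\quad\varepsilon\ge0,\\
&w+J-v\ge1,\quad w\ge0,\quad J\ge0\quad\text{on }X_0,\\
&\nabla J\cdot\mathbf f+J+v\le\varepsilon,\quad\nabla v\cdot\mathbf f\le\beta v\quad\text{on }X_0.
\end{array}
\end{equation}
Under the standing assumption that the basin of $\A$ is open, \cite[Theorem 2]{S} states that its value is $\lambda(\A)$. Moreover, trajectories that stay in $X_0$ forever cannot leave $\{J\le\varepsilon\}$, and $\{J\le\varepsilon,\ v\ge0\}\cap X_0$ is a superset of $\A$ whose excess volume is at most the optimality gap. Jones and Peet \cite{JP} instead optimize the determinant of a Gram matrix of $J$, as a heuristic substitute for the volume. The table compares these methods with ours.
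\[
\begin{array}{|l|c|c|c|c|}
\hline
&\text{\cite{SK}}&\text{\cite{JP}, determinant}&\text{\cite{S}}&\text{this paper}\\\hline
\text{Convex problem}&\checkmark&\checkmark&\checkmark&\checkmark\\\hline
\text{Invariant sets}&&\checkmark&\checkmark&\checkmark\\\hline
\text{Convergence in measure}&\checkmark&&\checkmark&\checkmark\\\hline
\text{Hausdorff convergence}&&&&\checkmark\\\hline
\text{PDEs, weak solutions}&&&&\checkmark\\\hline
\end{array}
\]
Three difficulties arise for \eqref{eq:sys}. A certificate for a Galerkin truncation is not valid for the full system. Classical converse Lyapunov theorems do not supply functions of finitely many variables. Finally, there is no Lebesgue measure on $H$. We deal with the first two in Section \ref{sec:LP} and with the third in Section \ref{sec:SDP}.

\section{An approach with finitely many modes}\label{sec:LP}

We follow the idea of \cite{GC} and describe the unresolved modes by their energy alone. Let $m\ge\max\{n,2\}$, so that $P_mX\subset X$. Choose constants $b_i=b_{i,m}\ge0$, $0\le i\le m$, with
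\begin{equation}\label{eq:b}
|f_i(u)-f_i(P_mu)|\le b_{i,m}|u-P_mu|\ \text{ on }X,\qquad\sup_mb_{i,m}<\infty\ \text{ for each }i.
\end{equation}
The Lipschitz constants are always a valid choice. Let
\[
Y_m:=\{y=(E,a):a\in P_mX,\ |a|^2\le E\le R^2\},\qquad q:=\sqrt{E-|a|^2}.
\]
Functions on $Y_m$ are also viewed as functions on $\hat X$, through $(E,u)\mapsto(E,P_mu)$. We put $F_0:=f_0(a)-D(a)-\alpha_{m+1}q^2$ and $F_i:=f_i(a)$ for $1\le i\le m$. The admissible pairs of states and velocities are
\[
\Gamma_m:=\{(y,\xi)\in Y_m\times\R^{m+1}:\ \xi_0\le F_0+b_0q,\ \ |\xi_i-F_i|\le b_iq\ \ (1\le i\le m)\}.
\]
Maximizing over $\xi$ shows that an inequality $-\sigma\nabla J(y)\cdot\xi\le c(y)$ holds on $\Gamma_m$ if and only if
\begin{equation}\label{eq:L}
-\sigma\partial_0J\ge0\quad\text{and}\quad\LL_\sigma J:=-\sigma\nabla J\cdot F+q\sum_{i=0}^mb_i|\partial_iJ|\le c\qquad\text{on }Y_m.
\end{equation}
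Our first lemma shows that such inequalities control the full system.

\begin{lemma}\label{lem:sound}
Let $J\in\C^1(\R^{m+1})$.
\begin{enumerate}
\item If $\nabla J\cdot\xi+\gamma J\le c$ on $\Gamma_m$, with $\gamma\in\R$ and $c\in\C(Y_m)$, then along every solution $y:=(E,P_mu)$ satisfies
\[
e^{\gamma t}J(y(t))-e^{\gamma s}J(y(s))\le\int_s^te^{\gamma r}c(y(r))\,dr\qquad(s\le t).
\]
\item If $-\sigma\nabla J\cdot\xi\le\gamma(\varepsilon-J)$ on $\Gamma_m$ with $\gamma>0$, then $J\le\varepsilon$ on $\hat M_\sigma$. For $\sigma=-$, the set $\{u\in X:J(|u|^2,P_mu)\le\varepsilon\}$ is positively invariant in $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. By \eqref{eq:L} we have $\partial_0J\ge0$ on $Y_m$. Write $a=P_mu$. By \eqref{eq:sol}, both $|a(t)-a(s)|$ and $E(t)-E(s)$ are at most $C(t-s)$. It follows that $J(y(t))-J(y(s))\le C(t-s)$. Indeed, this is clear if $E(t)\ge E(s)$. Otherwise the segment from $y(t)$ to $(E(s),a(t))$ lies in $Y_m$, and so
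\[
J(y(t))\le J(E(s),a(t))\le J(y(s))+C(t-s).
\]
On compact intervals, $h(t):=e^{\gamma t}J(y(t))$ is therefore the sum of a linear and a non-increasing function. Hence $h(t)-h(s)\le\int_s^t\dot h$.

At almost every time, $y$ is differentiable, $q=|u-P_mu|$, $\dot a_i=f_i(u)$ and $\dot E\le f_0(u)-D(u)$. Since $D(u)\ge D(a)+\alpha_{m+1}q^2$, the bound \eqref{eq:b} gives $(y,\dot y)\in\Gamma_m$. Thus $\dot h\le e^{\gamma t}c(y)$ almost everywhere.

2. For $\sigma=-$, part 1 shows that $e^{\gamma t}(J-\varepsilon)$ is non-increasing along solutions. For $\sigma=+$, the same holds for $e^{-\gamma t}(\varepsilon-J)$. As $J$ is bounded on $Y_m$, letting $t\to\sigma\infty$ gives $J\le\varepsilon$ on $\hat M_\sigma$. Invariance follows because $J(|u|^2,P_mu)\le J(E,P_mu)$ on $\hat X$ when $\sigma=-$.
\end{proof}

\subsection{A converse Lyapunov construction}

We build Lyapunov functions from the lifetime of approximate trajectories.

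\begin{definition}
Let $0<\delta\le1$. An $(m,\delta)$-path on a compact interval $I$ is a continuous piecewise affine curve $z:I\to\R^{m+1}$ together with a step function $y:I\to Y_m$, such that $\sup_I|z-y|<\delta$ and $(y(t),\dot z(t))\in\Gamma_m$ for all but finitely many $t$. Let $\tau_+(\zeta)$ and $\tau_-(\zeta)$ be the suprema of the durations of the paths for which $z$ starts, respectively ends, at $\zeta$. For $T\ge1$ put
\[
Z_\sigma(m,\delta,T):=\{y\in Y_m:\tau_\sigma(\zeta)>T\text{ for some }\zeta\text{ with }|\zeta-y|<\delta\}.
\]
\end{definition}

\begin{lemma}\label{lem:limit}
Let $m_j,T_j\to\infty$ and $\delta_j\to0$. Every coordinatewise limit of points of $Z_\sigma(m_j,\delta_j,T_j)$ lies in $\hat M_\sigma$.
\end{lemma}

\begin{proof}
We treat $\sigma=-$; for $\sigma=+$ replace $[-T_j,0]$ by $[0,T_j]$. There are paths $z^j$, $y^j=(E^j,a^j)$ on $[-T_j,0]$ such that $z^j(0)$ tends to the given limit. Put $q_j^2=E^j-|a^j|^2$.

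For fixed $i\ge1$, the functions $z_i^j$ are uniformly bounded and, by \eqref{eq:b}, uniformly Lipschitz. The functions $z_0^j$ are uniformly bounded, and
\begin{equation}\label{eq:z0}
\dot z_0^j+D(a^j)+\alpha_{m_j+1}q_j^2\le f_0(a^j)+b_{0,m_j}q_j\le C .
\end{equation}
We apply the Arzel\`a--Ascoli theorem to $z_i^j$ and Helly's selection theorem to the monotone functions $z_0^j(t)-Ct$. Along a diagonal subsequence, $z^j(t)$, and hence $y^j(t)$, converges coordinatewise for every $t\le0$ to a point $(E(t),u(t))\in\hat X$. The curve $u$ is weakly continuous.

Fix $s<t\le0$. Integrating \eqref{eq:z0} gives $\int_s^t(D(a^j)+\alpha_{m_j+1}q_j^2)\le C_{s,t}$. In particular $q_j\to0$ in $L^2(s,t)$. Also
\[
\int_s^t|a^j-P_la^j|^2\le C_{s,t}/\alpha_{l+1}\qquad\text{for every }l,
\]
and by Fatou's lemma the same bound holds for $u$. Since $P_la^j\to P_lu$ pointwise and boundedly, we get $a^j\to u$ in $L^2(s,t;H)$.

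Consequently $E^j=|a^j|^2+q_j^2\to|u|^2$ in $L^1(s,t)$, so $E=|u|^2$ almost everywhere. Further, $f_i(a^j)\to f_i(u)$ in $L^1(s,t)$ for all $i\ge0$. The equality in \eqref{eq:sol} now follows from $|\dot z_i^j-f_i(a^j)|\le b_{i,m_j}q_j$. The inequality in \eqref{eq:sol} follows from \eqref{eq:z0} and Fatou's lemma for $D$.
\end{proof}

The next proof mollifies a value function of a slightly enlarged system. This device is familiar from converse Lyapunov theory \cite{TP} and from Krylov's method of shaking the coefficients \cite{Kry}.

\begin{lemma}\label{lem:V}
For each $\gamma>0$ and each sign $\sigma$ there is a smooth $V_\sigma:\R^{m+1}\to[0,1]$ with
\[
-\sigma\nabla V_\sigma\cdot\xi\le-\gamma V_\sigma\ \text{ on }\Gamma_m,\qquad V_\sigma\ge e^{-\gamma T}\ \text{ on }Y_m\setminus Z_\sigma(m,\delta,T).
\]
It equals $1$ at distance more than $2$ from $Y_m$. Its partial derivatives of order $l\le2$ are bounded by $(Cm/\delta)^l$, with an absolute constant $C$.
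\end{lemma}

\begin{proof}
A small translate of the curve $z$ of a path is again a path, with the same $y$. So $\tau_\sigma$ is lower semicontinuous, hence measurable. Let $\varrho$ be the product of $m+1$ rescaled copies of a fixed smooth probability density on $[-1,1]$, supported in $\{\max_i|\zeta_i|\le\delta/(2m+2)\}$. We set $V_\sigma:=\varrho*e^{-\gamma\tau_\sigma}$, with $e^{-\infty}=0$. The derivative bounds follow by differentiating $\varrho$. The lower bound follows from the definition of $Z_\sigma$. The value $1$ is taken because $\tau_\sigma=0$ at distance at least $\delta$ from $Y_m$.

Let $(y,\xi)\in\Gamma_m$, $|\zeta-y|\le\delta/2$ and $t>0$ with $t|\xi|<\delta/2$. The segment between $\zeta$ and $\zeta-\sigma t\xi$, traversed with velocity $\xi$, is a path with the constant step function $y$. Concatenation gives $\tau_\sigma(\zeta-\sigma t\xi)\ge\tau_\sigma(\zeta)+t$. Averaging over $\zeta$ yields $V_\sigma(y-\sigma t\xi)\le e^{-\gamma t}V_\sigma(y)$, and we differentiate at $t=0$.
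\end{proof}

\subsection{An LP for global attractors}

Let $\mu$ be any finite Borel measure on $X$ and let $\beta>0$. The analogue of \eqref{eq:oldLP} is
\begin{equation}\label{eq:LP}
\begin{array}{rl}
p_m:=\inf&\int_Xw(P_mu)\,d\mu(u)+\varepsilon\mu(X)\\[1mm]
\text{s.t.}&w\in\C(P_mX),\quad J,v\in\C^1(\R^{m+1}),\quad\varepsilon\ge0,\\
&w+J-v\ge1,\quad w\ge0,\quad J\ge0\quad\text{on }Y_m,\\
&\nabla J\cdot\xi+J+v\le\varepsilon,\quad\nabla v\cdot\xi\le\beta v\quad\text{on }\Gamma_m.
\end{array}
\end{equation}

\begin{theorem}\label{thm:LP}
The GA is weakly compact, $p_m\ge\mu(\A)$, and $p_m\to\mu(\A)$ as $m\to\infty$. For every feasible $(w,J,\varepsilon,v)$, no solution on $[0,\infty)$ leaves $\{J\le\varepsilon\}$, and
\[
\A\subset K:=\{u\in X:\ J\le\varepsilon\text{ and }v\ge0\text{ at some }(E,u)\in\hat X\}
\]
with
\[
\mu(K\setminus\A)\le\int_Xw(P_mu)\,d\mu(u)+\varepsilon\mu(X)-\mu(\A).
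\]
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:V} with $\delta=1/m$ and $T=1+\log m$, taking $\gamma=1$ for $V_-$ and $\gamma=\beta$ for $V_+$. The function
\[
W_m(a):=\min\{(V_-+V_+)(E,a):|a|^2\le E\le R^2\}
\]
is continuous on $P_mX$. So $C_m:=\{u\in X:W_m(P_mu)=0\}$ is weakly compact. By Lemma \ref{lem:sound}, both $V_\pm$ vanish on $\hat\A$, hence $\A\subset C_m$. If $u\in C_m$, then $(E_m,P_mu)\in Z_+\cap Z_-$ for some $E_m$. By Lemma \ref{lem:limit}, a point that lies in infinitely many $C_m$ therefore belongs to $\A$. Thus $\A=\bigcap_mC_m$ is weakly compact, and $\mu(C_m)\to\mu(\A)$ by dominated convergence.

For $l>0$, the tuple $(\max\{0,1-lW_m\},\,lV_-,\,0,\,-lV_+)$ is feasible. Its cost tends to $\mu(C_m)$ as $l\to\infty$. This proves $\limsup_mp_m\le\mu(\A)$.

The rest is argued as in \cite{S}. Let $(w,J,\varepsilon,v)$ be feasible. Lemma \ref{lem:sound}.2, applied to $-v$, gives $v\ge0$ on $\hat M_+$. By Lemma \ref{lem:sound}.1 with $c=-v$, the quantity $e^t(J-\varepsilon)$ is non-increasing along every solution that exists for all future times. This gives the invariance, and $J\le\varepsilon$ on $\hat\A$. So $\A\subset K$. The set $K$ is weakly compact and $w\ge1-\varepsilon$ on it. Hence the cost is at least $(1-\varepsilon)\mu(K)+\varepsilon\mu(X)\ge\mu(K)$, and the remaining claims follow.
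\end{proof}

\begin{corollary}
The conclusions of \cite[Theorem 2]{S} hold for every locally Lipschitz $\mathbf f$ and every compact $X_0$, with no assumption on the basin of attraction.
\end{corollary}

\begin{proof}
Take $R>\max_{X_0}|x|$ and write $x=P_nu$. Set $f_i=\mathbf f_i(x)$ for $1\le i\le n$, $f_i=-iu_i$ for $i>n$, $\alpha_i=2i$ and $f_0=2x\cdot\mathbf f(x)+D(x)$. The GA of this system is that of the ODE, placed in $\R^n\times\{0\}$. Let $\mu$ be the Lebesgue measure on $X_0\times\{0\}$.

At $y=(|x|^2,x,0)$ the velocity $(2x\cdot\mathbf f(x),\mathbf f(x),0)$ is admissible. So composition with $x\mapsto y$ turns a feasible point of \eqref{eq:LP} into a feasible point of \eqref{eq:oldLP} with the same cost. The value of \eqref{eq:oldLP} is therefore at most $\lambda(\A)$. The last paragraph of the previous proof applies to \eqref{eq:oldLP}, with the ordinary chain rule in place of Lemma \ref{lem:sound}, and gives the other assertions.
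\end{proof}

\section{Semidefinite programs and Hausdorff convergence}\label{sec:SDP}

A set of small $\mu$-measure can still reach far from $\A$. We therefore replace the integral cost by the determinant cost of \cite{JP}, and we prove that it forces convergence in the Hausdorff distance.

\begin{assumption}\label{as:2}
For all $i$ and $m$, the function $f_i$ agrees on $P_mX$ with a polynomial of degree at most $d$. The set $X_0$ is given by finitely many polynomial inequalities $g_l\ge0$.
\end{assumption}

We use the variables $x=(q,a)$ in the ball $B\subset\R^{m+1}$ of radius $R$. Polynomials in $(E,a)$ become polynomials in $x$ through $E=|x|^2$. Derivatives $\partial_i$ always refer to $(E,a)$. Let $\Q_k$ be the cone of polynomials
\[
s+s_0\,(R^2-|x|^2)+\sum_{l\ge1}s_lg_l,
\]
where $s,s_0,s_l$ are SOS and each summand has degree at most $2k$. Its elements are non-negative on the preimage of $Y_m$. By Putinar's theorem \cite{Put}, every polynomial that is strictly positive on this preimage lies in some $\Q_k$.

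Let $\mathbf p$ be the vector of an orthonormal basis of $\R[x]_k$ for the uniform probability measure on $B$. Its length is $N\le(k+1)^{m+1}$. For each sign $\sigma$ we consider
\begin{equation}\label{eq:SDP}
\begin{array}{lll}
\sup&\log\det G\\
\text{s.t.}&G\succ0,\quad\tr G\le e^k,\quad J\in\R[E,a]_{2k},\quad r_0,\dots,r_m\in\R[x]_{2k},\\
&J-\mathbf p^\top G\mathbf p\in\Q_k,&\text{(a)}\\
&-\sigma\partial_0J\in\Q_k,&\text{(b)}\\
&r_i+b_iq\,\partial_iJ\in\Q_k,\quad r_i-b_iq\,\partial_iJ\in\Q_k\quad(0\le i\le m),&\text{(c)}\\
&1-J+\sigma\nabla J\cdot F-\sum_ir_i\in\Q_k.&\text{(d)}
\end{array}
\end{equation}
This is an SDP, because $(\det G)^{1/N}$ is semidefinite representable \cite{BN}. Auxiliary polynomials like the $r_i$ appear in \cite{GF,FGC}. By \eqref{eq:L}, the constraints (b)--(d) imply $-\sigma\nabla J\cdot\xi\le1-J$ on $\Gamma_m$.

The supremum is finite because of the trace bound. The point $J=1$, $r_i=0$, $G=cI$ is feasible for small $c>0$, since $C\sum_{l\le k}|x|^{2l}-\mathbf p^\top\mathbf p$ is SOS for large $C$, and $R^{2l}-|x|^{2l}\in\Q_k$ for $l\le k$. We call a feasible point \emph{nearly optimal} if its value is within $1$ of the supremum.

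We need a degree bound on the ball with explicit dependence on the dimension. The following one is an instance of the known kernel method \cite{Rez,FF,Slot}, and we include its short proof. See \cite{Blo} for recent work on optimal degree bounds.

\begin{lemma}\label{lem:ball}
Let $p\in\R[x]_l$ satisfy $0<\eta M\le p\le M$ on $B$. Then $p\in\Q_k$ for all $k\ge16(m+1)l^2/\eta^2$.
\end{lemma}

\begin{proof}
Scale to $R=1$. View $p$ as a function of $\zeta=(x,t)$ on the unit sphere of $\R^{m+2}$. Define $\mathcal Kh(\zeta)=c\int(1+\zeta\cdot\zeta')^{2k}h(\zeta')\,d\zeta'$, normalized by $\mathcal K1=1$. By the Funk--Hecke formula, $\mathcal K$ preserves the space of polynomials of degree at most $l$ on the sphere. We give this space the supremum norm.

Let $\vartheta$ be the angle between $\zeta$ and $\zeta'$. Under the kernel, $\sin^2(\vartheta/2)$ has the beta distribution with parameters $\frac{m+1}2$ and $\frac{m+1}2+2k$. Its mean is at most $(m+1)/(4k)$. Since $\vartheta\le\pi\sin(\vartheta/2)$, the mean of $\vartheta$ is at most $2\sqrt{(m+1)/k}$. Bernstein's inequality on great circles gives $|h(\zeta)-h(\zeta')|\le l\vartheta\|h\|$. Hence $\|\mathcal K-I\|\le\eta/2\le1/2$, and the Neumann series yields $\|\mathcal K^{-1}p-p\|\le\eta M$.

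Thus $\mathcal K^{-1}p\ge0$, and $p=\mathcal K(\mathcal K^{-1}p)$ agrees on the sphere with a sum of squares of polynomials of degree at most $k$. Using $t^2=1-|x|^2$, write them as $h_j(x)+t\tilde h_j(x)$. Averaging over $\pm t$ gives $p=\sum h_j^2+(1-|x|^2)\sum\tilde h_j^2$.
\end{proof}

The size of the truncated system is measured by
\[
L_m:=1+R^2+\max_{Y_m}\sum_{i=0}^m(|F_i|+b_iR).
\]

\begin{proposition}\label{prop:key}
Let Assumption \ref{as:2} hold, $0<\delta\le1$ and $T\ge1$. There is $k_0=k_0(m,\delta,T)$ such that for $k\ge k_0$ every nearly optimal point of \eqref{eq:SDP} satisfies
\[
\{y\in Y_m:J(y)\le1\}\subset Z_\sigma(m,\delta,T).
\]
If $X$ is a ball, we can take $k_0=(mL_me^T/\delta)^C$, where $C$ depends only on $R$ and $d$.
\end{proposition}

\begin{proof}
Call a quantity \emph{moderate} if it is bounded by such a power of $mL_me^T/\delta$.

\emph{Step 1: a strictly feasible square.} Take $V=V_\sigma$ from Lemma \ref{lem:V} with $\gamma=1$, and put
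\[
\eta:=\frac1{16L_m},\qquad\psi:=2e^TV+\frac12-\sigma\eta E,\qquad\Omega:=\{|a|^2\le E\le R^2\}\supset Y_m .
\]
There is a polynomial $\phi(E,a)$ of moderate degree such that $\phi-\psi$ and its first partial derivatives are bounded by $\eta/2$ on $\Omega$. To see this, let $R_1=2(R^2+R+2)$. Both $\Omega$ and the support of $V-1$ lie in the ball of radius $R_1/2$. Convolve $2e^T(V-1)$ with the probability density proportional to $(1-|\zeta|^2/R_1^2)_+^l$. On $\Omega$ the result is a polynomial of degree at most $2l$. The second moment of the density is at most $R_1^2(m+1)/(2l)$. Convolution commutes with derivatives, and $V$ and the $\partial_iV$ have moderate Lipschitz constants. So a moderate $l$ suffices, and we add back the affine part of $\psi$.

On $\Omega$ we have $|\phi-2e^TV-\frac12|\le\frac1{16}$. Therefore
\begin{equation}\label{eq:phi}
\tfrac14\le\phi\le e^{T+1}\ \text{ on }\Omega,\qquad\phi\ge2\ \text{ on }Y_m\setminus Z_\sigma .
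\end{equation}
The partial derivatives of $\phi-2e^TV$ are bounded by $3\eta/2$, and $\LL_\sigma$ is sublinear. Using \eqref{eq:L} for $V$, we get on $Y_m$
\[
-\sigma\partial_0\phi\ge\tfrac\eta2,\qquad\LL_\sigma\phi+\phi\le\tfrac32\eta L_m+\tfrac12+\tfrac1{16}\le\tfrac34 .
\]
Hence $J_1:=\phi^2$ satisfies $-\sigma\partial_0J_1\ge\eta/4$ and $\LL_\sigma J_1+J_1\le\frac32\phi-\phi^2\le\frac9{16}$ on $Y_m$.

The values of the $b_iq\,\partial_iJ_1$ on $B$ lie in an interval of moderate length. By Jackson's theorem, there is a univariate polynomial $\chi$ of moderate degree with
\[
\frac1{16(m+1)}\le\chi(t)-|t|\le\frac3{16(m+1)}
\]
on this interval. Put $r_{i,1}:=\chi(b_iq\,\partial_iJ_1)$. For $J_1$ and these $r_{i,1}$, the polynomials in (b), (c) and (d) are at least $\eta/4$, $1/(16(m+1))$ and $1/4$, respectively, on the preimage of $Y_m$. By Putinar's theorem they lie in some $\Q_{k_1}$. We take $k_1$ also larger than the degrees of $\phi$, in either set of variables, and of the $r_{i,1}$. If $X$ is a ball, the preimage is $B$, and all these polynomials have moderate degree and moderate supremum on $B$. Lemma \ref{lem:ball} then gives a moderate $k_1$.

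\emph{Step 2: powers.} For an integer $s\ge2$, let $J_s:=J_1^s$ and $r_{i,s}:=sJ_1^{s-1}r_{i,1}$. This multiplies the polynomials in (b) and (c) by the square $sJ_1^{s-1}$. The polynomial in (d) is multiplied by the same square and increased by
\[
1-J_1^s-sJ_1^{s-1}(1-J_1)=(1-J_1)^2\sum_{l=0}^{s-2}(l+1)J_1^l,
\]
which is SOS. So (b)--(d) hold whenever $k\ge sk_1$. In that case $J_s=(\phi^s)^2=\mathbf p^\top G_s\mathbf p$ with $G_s\succeq0$ of rank one. The trace of $G_s$ is the mean of $\phi^{2s}$ over $B$, which is at most $e^{2s(T+1)}$ by \eqref{eq:phi}.

Choose $s:=\lceil(m+1)\log(k+1)\rceil+2$, so that $4^s>7N$. The inequalities $k\ge sk_1$ and $k\ge2s(T+1)$ hold for all $k$ beyond some $k_0$, and $k_0$ is moderate if $k_1$ is. For such $k$, the point $(G_s,J_s,r_{i,s})$ meets every constraint of \eqref{eq:SDP}, except that $G_s$ is singular.

\emph{Step 3: comparison.} This step is the argument behind John's ellipsoid theorem \cite{John}. Let $(G,J,r_i)$ be nearly optimal. Its convex combination with the point of Step 2, with weight $t=1/(N+1)$ on the latter, is feasible. For the rank one matrix $A=G^{-1/2}G_sG^{-1/2}$ we obtain
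\[
e\ge\det\big((1-t)I+tA\big)=(1-t)^N\Big(1+\frac{\tr A}N\Big)\ge\frac1e\Big(1+\frac{\tr A}N\Big).
\]
Thus $\tr A\le7N$, and so $G_s\preceq7NG$. By (a), $\phi^{2s}\le7NJ$ on $Y_m$. Together with \eqref{eq:phi} this gives $J\ge4^s/(7N)>1$ on $Y_m\setminus Z_\sigma$.
\end{proof}

\begin{theorem}\label{thm:SDP}
Let Assumption \ref{as:2} hold. Fix $\delta_m\in(0,1]$ and $T_m\ge1$ with $\delta_m\to0$ and $T_m\to\infty$. For each $m$ and each sign, let $J_m^\sigma$ come from a nearly optimal point of \eqref{eq:SDP} of any order $k\ge k_0(m,\delta_m,T_m)$. Put
\begin{align*}
A_m&:=\{u\in X:J_m^-(|u|^2,P_mu)\le1\},\\
K_m&:=\{u\in X:J_m^-\le1\text{ and }J_m^+\le1\text{ at some }(E,u)\in\hat X\}.
\end{align*}
\begin{enumerate}
\item We have $\A\subset K_m\subset A_m$, and $A_m$ is positively invariant in $X$.
\item We have $\dist_w(K_m,\A)\to0$. If $\A$ is compact in norm, then $\dist(K_m,\A)\to0$.
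\item If $\hat M_-\subset\hat M_+$, then item 2 also holds for $A_m$.
\item If $X$ is a ball and $L_m$ grows at most polynomially, then items 1--3 hold for all orders $k\ge m^C$, with $C$ independent of $m$.
\end{enumerate}
\end{theorem}

\begin{proof}
Item 1 follows from Lemma \ref{lem:sound} and $\partial_0J_m^-\ge0$.

For item 2, let $m_j\to\infty$ and $u^j\in K_{m_j}$, with energies $E^j$ as in the definition of $K_{m_j}$. A subsequence of $(E^j,u^j)$ converges in $\hat X$ to a point $(E,u)$. By Proposition \ref{prop:key}, $(E^j,P_{m_j}u^j)$ lies in both sets $Z_\pm(m_j,\delta_{m_j},T_{m_j})$. Lemma \ref{lem:limit} gives $(E,u)\in\hat\A$. This proves $\dist_w(K_m,\A)\to0$.

Now let $\A$ be compact in norm. We use an energy argument in the spirit of \cite{Rosa,CF}. Take a solution $(\bar E,\bar u)$ on $\R$ with value $(E,u)$ at time $0$, and times $t_l\uparrow0$ with $\bar E(t_l)=|\bar u(t_l)|^2$. The points $\bar u(t_l)\in\A$ converge weakly to $u$, hence in norm. By \eqref{eq:sol},
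\[
E\le\bar E(t_l)+C|t_l|\longrightarrow|u|^2 .
\]
So $\limsup_j|u^j|^2\le E\le|u|^2$, and the subsequence converges to $u$ in norm.

For item 3 we repeat the argument with $E^j=|u^j|^2$. The limit then lies in $\hat M_-=\hat\A$. For item 4 we take $\delta_m=1/m$ and $T_m=1+\log m$ in Proposition \ref{prop:key}.
\end{proof}

\begin{remark}
Since $\A$ is weakly closed, item 2 implies $\mu(K_m\setminus\A)\to0$ for all finite Borel measures $\mu$ at once. It thus contains the type of convergence proved in \cite{S,SK}.
\end{remark}

\section{Examples}

Our main examples are the incompressible Navier--Stokes equations with viscosity $\nu>0$ and a time independent force $\mathbf g$,
\begin{equation}\label{eq:NS}
\partial_tU-\nu\Delta U+(U\cdot\nabla)U+\nabla p=\mathbf g,\qquad\operatorname{div}U=0 .
\end{equation}
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$. Let $e_i$ be orthonormal eigenfunctions of the Stokes operator, with eigenvalues $\kappa_1^2\le\kappa_2^2\le\dots$.

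\subsection{Leray--Hopf solutions in dimensions two and three}

Consider \eqref{eq:NS} on a torus with zero mean, or on a smooth bounded domain with no-slip condition, in dimension two or three. Let $\mathbf g\in L^2$, use the coordinates $u_i=\langle U,e_i\rangle$, and let $X$ be a ball of radius $R>\|\mathbf g\|/(\nu\kappa_1^2)$. We use the following classical facts \cite{FMRT,CF}. A global Leray--Hopf solution starts at each point of $X$, and every such solution stays in $X$. The weak global attractor is the union of the complete Leray--Hopf trajectories in $X$. In dimension two it is the usual global attractor and is compact in $L^2$.

\begin{corollary}\label{cor:NS}
There is $C$ with the following property. Solve \eqref{eq:SDP} to near optimality for $\sigma=-$ and any $k\ge m^C$. Then $A_m$ contains the weak global attractor $\A$, no Leray--Hopf solution that starts in $A_m$ ever leaves it, and $\dist_w(A_m,\A)\to0$. The convergence holds in the $L^2$ Hausdorff distance in dimension two, and in dimension three whenever $\A$ is compact in $L^2$.
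\end{corollary}

\begin{proof}
The weak formulation and the energy inequality take the form \eqref{eq:sys} with
\[
f_i=-\nu\kappa_i^2u_i+\langle(U\cdot\nabla)e_i,U\rangle+\langle\mathbf g,e_i\rangle,\qquad f_0=2\langle\mathbf g,U\rangle,\qquad\alpha_i=2\nu\kappa_i^2 .
\]
Assumptions \ref{as:1} and \ref{as:2} hold with $d=2$. In \eqref{eq:b} we may take $b_0=2\|\mathbf g\|$ and $b_i=2R\|\nabla e_i\|_\infty$. Weyl's law, elliptic regularity and the Sobolev embedding show that $\kappa_i$ and $\|\nabla e_i\|_\infty$ grow at most polynomially. So does $L_m$. By Remark \ref{rem:LH} and global existence, $\hat M_+=\hat X$; here we use that raising $E(0)$ preserves \eqref{eq:sol} on $[0,\infty)$. Now Theorem \ref{thm:SDP} applies.
\end{proof}

\begin{remark}
The Kuramoto--Sivashinsky equation $U_t=-U_{xxxx}-U_{xx}-UU_x$, periodic with zero mean, also satisfies Assumptions \ref{as:1} and \ref{as:2} in Fourier coordinates. Its energy inequality is $\frac d{dt}\|U\|^2\le\|U\|^2-\|U_{xx}\|^2$.
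\end{remark}

\subsection{An error bound for two dimensional periodic flows}

Consider \eqref{eq:NS} on $(\R/2\pi\mathbb Z)^2$, with zero mean and a real analytic force. We take the real Fourier basis, so that $\kappa_i\ge1$ and $\kappa_i$ is comparable to $\sqrt i$. Let $\varphi_t$ be the solution semigroup and $\A$ its global attractor. By the theorem of Foias and Temam \cite{FT} (see also \cite{FMRT}), there is $\theta>0$ such that $\sum_ie^{4\theta\kappa_i}\langle U,e_i\rangle^2$ is bounded for $U\in\A\cup\{\mathbf g\}$. We use the weighted coordinates
\[
u_i:=\omega_i\langle U,e_i\rangle,\qquad\omega_i:=\kappa_i^2e^{\theta\kappa_i},
\]
and write $U_u$ for the field with coordinates $u$. Then $\A$ is compact in $H$, and
\begin{equation}\label{eq:embed}
\|U_u\|_{W^{1,\infty}}+\|U_u\|_{H^2}\le C|u|,\qquad\|U_u-U_{P_mu}\|_{H^1}\le Ce^{-\theta\kappa_m}|u-P_mu| .
\end{equation}
Let $X$ be a ball whose radius $R$ is so large that $\A\subset\{|u|\le R/2\}$.

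We now bring the equation into the form \eqref{eq:sys}. For $i\ge1$ we have $f_i=-\nu\kappa_i^2u_i+h_i$, where $h_i(u)=\omega_i\langle\mathbf g-\operatorname{div}(U_u\otimes U_u),e_i\rangle$. Wave vectors $j,l\in\mathbb Z^2$ satisfy
\[
|j+l|^2e^{\theta|j+l|}\le2(|j|^2+|l|^2)e^{\theta|j|}e^{\theta|l|}.
\]
Young's convolution inequality and $\sum_{j\ne0}|j|^{-4}<\infty$ therefore give a constant $C_0>0$ with
\begin{equation}\label{eq:h}
\sum_i\kappa_i^{-2}h_i(u)^2\le\nu C_0\qquad\text{on }X.
\end{equation}
Along a trajectory, $\frac d{dt}u_i^2\le-\nu\kappa_i^2u_i^2+h_i^2/(\nu\kappa_i^2)$. Integrating and summing shows that trajectories in $X$ satisfy \eqref{eq:sol} with $E=|u|^2$, $\alpha_i=\nu\kappa_i^2$ and $f_0=C_0$. By \eqref{eq:embed}, replacing $u\in X$ by $P_mu$ changes $(U_u\cdot\nabla)U_u$ by at most $C_1e^{-\theta\kappa_m}|u-P_mu|$ in $L^2$. So we use \eqref{eq:SDP} with
\begin{equation}\label{eq:bG}
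b_{0,m}=0,\qquad b_{i,m}=C_1\omega_ie^{-\theta\kappa_m}\quad(1\le i\le m).
\end{equation}
The error is expressed through the rate of attraction
\[
\rho(t):=\sup_{u\in X}\ \inf_{U\in\A}\|\varphi_t(U_u)-U\|,
\]
which tends to $0$ because $\A$ attracts bounded sets.

\begin{theorem}\label{thm:rate}
There are $c,C,m_0>0$ with the following property. For $m\ge m_0$ and $k\ge e^{C\sqrt m}$, every nearly optimal point of \eqref{eq:SDP} with $\sigma=-$ gives a set $A_m\supset\A$ such that $\varphi_t(A_m)\subset A_m$ for all $t\ge0$ and
\[
\dist_{L^2}(A_m,\A)\le\rho(c\sqrt m)+e^{-c\sqrt m}.
\]
In particular, if $\rho$ decays exponentially, then accuracy $\epsilon$ is reached with $m=O(\log^2(1/\epsilon))$ modes, order $k=\epsilon^{-O(1)}$ and one SDP of size $\exp(O(\log^3(1/\epsilon)))$.
\end{theorem}

\begin{proof}
Put $\delta=e^{-\theta\kappa_m}$ and $T=c\sqrt m$, where $c$ is chosen below and $m$ is large. By \eqref{eq:h} and \eqref{eq:bG} we have $L_m\le Cm^2$. Proposition \ref{prop:key} then gives $k_0(m,\delta,T)\le e^{C\sqrt m}$.

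\emph{Invariance.} A solution in $X$ on $(-\infty,0]$ is a bounded backward trajectory of \eqref{eq:NS}. It therefore lies on $\A$ and continues forever in $\A\subset X$. So $\hat M_-\subset\hat M_+$, and the GA of Definition \ref{def:sol} is $\A$. Theorem \ref{thm:SDP} holds for every choice of orders and of nearly optimal points. Hence there is $m_0$, independent of these choices, with $A_m\subset\{|u|\le3R/4\}$ for $m\ge m_0$.

Galerkin approximations satisfy $\frac d{dt}|u|^2\le C_0$ as long as they are in $X$. For initial data in $A_m$ they thus stay in $X$ up to the time $t_0=7R^2/(16C_0)$, and so does their limit, the true solution. By Theorem \ref{thm:SDP}, this solution stays in $A_m$ on $[0,t_0]$. Iterating gives $\varphi_t(A_m)\subset A_m$ for all $t\ge0$.

\emph{Error.} Let $u\in A_m$. By Proposition \ref{prop:key}, there is an $(m,\delta)$-path $z$, $y=(E,a)$ on $[0,T]$ with $|z(T)-(|u|^2,P_mu)|<\delta$. Let $U_z$ be the field with coordinates $z_1,\dots,z_m$. By \eqref{eq:embed}, $\|\nabla U_z\|_\infty\le\Lambda$ for some $\Lambda\ge1$ that depends only on $R$ and $\theta$.

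The field $U_z$ solves \eqref{eq:NS} with an additional force, which has three parts:
\begin{itemize}
\item The deviations $|\dot z_i-f_i(a)|\le b_{i,m}R$ contribute at most $C\sqrt m\,\delta$ in $L^2$, by \eqref{eq:bG}.
\item The omitted modes $i>m$ of $\mathbf g-(U_a\cdot\nabla)U_a$ contribute at most $C\delta$, by \eqref{eq:h}.
\item Replacing $U_a$ by $U_z$ in the viscous and quadratic terms contributes at most $C\delta$, by \eqref{eq:embed}.
\end{itemize}
Let $W(t):=U_{z(t)}-\varphi_t(U_{a(0)})$, so that $\|W(0)\|\le\delta$. Subtract the two equations and test with $W$. Transport of $W$ by the true solution drops out, and we get
\[
\frac12\frac d{dt}\|W\|^2\le-\langle(W\cdot\nabla)U_z,W\rangle+C\sqrt m\,\delta\|W\|\le\Lambda\|W\|^2+C\sqrt m\,\delta\|W\| .
\]
We also have $\|U_u-U_{z(T)}\|\le C\delta$ by \eqref{eq:embed}. Gronwall's inequality now gives
\[
\|U_u-\varphi_T(U_{a(0)})\|\le C\sqrt m\,e^{\Lambda T-\theta\kappa_m}.
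\]
Choose $c>0$ such that $(\Lambda+2)c\sqrt m\le\theta\kappa_m$ for all $m$. Then the right-hand side is at most $e^{-c\sqrt m}$ for large $m$. Since $a(0)\in X$, the error bound follows.

Finally, \eqref{eq:SDP} involves $O(m)$ matrices of order at most $(k+1)^{m+1}$. For $k=\lceil e^{C\sqrt m}\rceil$ its size is $\exp(O(m^{3/2}))$. If $\rho$ decays exponentially, then $\sqrt m=O(\log(1/\epsilon))$ suffices.
\end{proof}

\section{Conclusion}

We extended the linear programming characterization of global attractors in \cite{S} from ODEs to dissipative systems in Hilbert space. The certificates depend on finitely many modes and on the energy, and they are valid for all solutions that obey the energy inequality. With a determinant cost they are computed by finite dimensional SDPs, and the resulting sets converge to the attractor in the Hausdorff distance. This covers the weak global attractor of the three dimensional Navier--Stokes equations.

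The results are theoretical. We did not optimize the exponents in the degree bounds, and we report no computations. In dimension three we obtain no rate. In dimension two the error bound is unconditional, but the quasi-polynomial size assumes exponential attraction. Since that attractor has finite fractal dimension, it is natural to ask whether programs of size polynomial in $1/\epsilon$ exist.

\begin{thebibliography}{99}
\small
\bibitem{BN} A. Ben-Tal and A. Nemirovski. \emph{Lectures on Modern Convex Optimization}. SIAM, 2001.
\bibitem{CF} A. Cheskidov and C. Foias. On global attractors of the 3D Navier--Stokes equations. \emph{J. Differential Equations} 231, 2006.
\bibitem{DCG} D. Darrow, E. Carlson and D. Goluskin. Quartic Lyapunov functions for global fluid stability. arXiv:2606.18232, 2026.
\bibitem{FF} K. Fang and H. Fawzi. The sum-of-squares hierarchy on the sphere and applications in quantum information theory. \emph{Math. Program.} 190, 2021.
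\bibitem{FMRT} C. Foias, O. Manley, R. Rosa and R. Temam. \emph{Navier--Stokes Equations and Turbulence}. Cambridge University Press, 2001.
\bibitem{FT} C. Foias and R. Temam. Gevrey class regularity for the solutions of the Navier--Stokes equations. \emph{J. Funct. Anal.} 87, 1989.
\bibitem{FGC} F. Fuentes, D. Goluskin and S. Chernyshenko. Global stability of fluid flows despite transient growth of energy. \emph{Phys. Rev. Lett.} 128, 2022.
\bibitem{Gol} D. Goluskin. Bounding extrema over global attractors using polynomial optimisation. \emph{Nonlinearity} 33, 2020.
\bibitem{GF} D. Goluskin and G. Fantuzzi. Bounds on mean energy in the Kuramoto--Sivashinsky equation computed using semidefinite programming. \emph{Nonlinearity} 32, 2019.
\bibitem{GC} P. Goulart and S. Chernyshenko. Global stability analysis of fluid flows using sum-of-squares. \emph{Physica D} 241, 2012.
\bibitem{John} F. John. Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R. Courant}. Interscience, 1948.
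\bibitem{JP} M. Jones and M. M. Peet. A converse sum of squares Lyapunov function for outer approximation of minimal attractor sets of nonlinear systems. arXiv:2110.03093, 2021.
\bibitem{Kry} N. V. Krylov. On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. \emph{Probab. Theory Related Fields} 117, 2000.
\bibitem{Leb} C. Lebarb\'e, \'E. Flayac, M. Fourni\'e, D. Henrion and M. Korda. Concentration of measure-valued solutions for semilinear parabolic equations. arXiv:2605.23678, 2026.
\bibitem{Put} M. Putinar. Positive polynomials on compact semi-algebraic sets. \emph{Indiana Univ. Math. J.} 42, 1993.
\bibitem{Rez} B. Reznick. Uniform denominators in Hilbert's seventeenth problem. \emph{Math. Z.} 220, 1995.
\bibitem{Rosa} R. Rosa. Asymptotic regularity conditions for the strong convergence towards weak limit sets and weak attractors of the 3D Navier--Stokes equations. \emph{J. Differential Equations} 229, 2006.
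\bibitem{RT} R. Rosa and R. Temam. Optimal minimax bounds for time and ensemble averages for the incompressible Navier--Stokes equations. arXiv:2010.06730, 2020.
\bibitem{S} C. Schlosser. Converging approximations of attractors via almost Lyapunov functions and semidefinite programming. arXiv:2203.02806, 2022.
\bibitem{SK} C. Schlosser and M. Korda. Converging outer approximations to global attractors using semidefinite programming. \emph{Automatica} 134, 2021.
\bibitem{STL} C. Schlosser, M. Tacchi and A. Lazarev. Convergence rates for the moment-SoS hierarchy. arXiv:2402.00436, 2024.
\bibitem{Slot} L. Slot. Sum-of-squares hierarchies for polynomial optimization and the Christoffel--Darboux kernel. \emph{SIAM J. Optim.} 32, 2022.
\bibitem{Blo} A. Taveira Blomenhofer et al. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638, 2026.
\bibitem{TP} A. R. Teel and L. Praly. A smooth Lyapunov function from a class-$\mathcal{KL}$ estimate involving two positive semidefinite functions. \emph{ESAIM Control Optim. Calc. Var.} 5, 2000.
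\end{thebibliography}

\end{document}
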